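# Asymmetry Determines the Worst-Case Evaluation Cost of Globally Minimizing Functions that Grow Along Rays

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many function values are needed to globally minimize a continuous function on $\mathbb R^n$ whose minimizer lies somewhere in a known ball. We assume the optimality gap at least doubles when the displacement from the minimizer is stretched by an odd integer $K$. We also assume reflection through the minimizer multiplies the gap by at most $1+\eta\le 2$. For fixed $K\ge5$, the worst-case number of evaluations is $\exp(\Theta(n\eta))$, up to factors polynomial in $n$ and in two logarithmic precision parameters. The upper bound needs no convexity, no smoothness and no bound on the eccentricity of sublevel sets. It is attained by replacing the heat kernel with a kernel learned from the objective. When $\eta$ is below $1/(nK)$ by a logarithmic factor, we also give a polynomial-time method based on viscous Hamilton-Jacobi equations.

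## 1 Introduction

Heaton, Wu Fung and Osher [1] proposed HJ-MAD, a zero-order method for global minimization. It descends a Moreau envelope, whose gradient is estimated from Gaussian samples through the Cole-Hopf formula. Their convergence theorem concerns exact proximals. It leaves open when sampling can reach a global minimum at a cost that scales well with the dimension.

Their experiments contain a clue. Smoothing usually displaces a minimizer. But four of their six benchmarks are even about the minimizer $x^\star$, and for such functions the viscous envelope is stationary at $x^\star$ for every time and viscosity. We show that, for objectives that grow along rays, the failure of this symmetry is what sets the exponential cost.

**Contribution.** We consider continuous objectives with growth factor $K$ and asymmetry $\eta\le1$, as defined in Section 2. Polynomial dependence on the precision parameters is suppressed in this list.

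- ▸ We find an $\varepsilon$-minimizer with $(nK)^{O(K)}\exp(O(n\eta K^2\ln K))$ evaluations.
- ▸ We prove that, for $K\ge5$, every randomized method needs $\frac12e^{n\eta/8}-1$ evaluations in the worst case.
- ▸ We give a Cole-Hopf method with running time polynomial in $n$ and $K$ when $\eta\lesssim 1/(nK)$, up to a logarithmic factor.

## 2 Growth and Asymmetry

Write $F\triangleq f-\min f$. The goal is to find $x$ with $F(x)\le\varepsilon$ from exact values of $f$.

**Assumption 2.1.** The function $f:\mathbb R^n\to\mathbb R$ is continuous and has a global minimizer $x^\star$ with $\|x^\star\|\le R$.

**Assumption 2.2 (Growth).** For an odd integer $K\ge3$,
$$F(x^\star+Ky)\ge 2F(x^\star+y)\quad\text{for all }y\in\mathbb R^n.$$

**Assumption 2.3 (Asymmetry).** For some $\eta\in[0,1]$,
$$F(x^\star-y)\le(1+\eta)F(x^\star+y)\quad\text{for all }y\in\mathbb R^n.$$

The last two assumptions are affine invariant. They only compare points on a common line through $x^\star$, and $F$ need not be monotone along a ray. They hold with $\eta=0$, in every dimension, for the Rastrigin function ($K=21$) and the Griewank function ($K=65$). They also hold for $\|y\|\,g(y/\|y\|)$ with any even $g\ge0$. They are preserved by sums, maxima and minima of gaps with a common $x^\star$.

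The final assumption fixes the precision. Throughout, $C$ denotes universal constants, and $C_0$ is one sufficiently large universal constant.

**Assumption 2.4 (Precision).** An integer $J$ and a radius $r\in(0,R]$ satisfy the following, where $Q\triangleq C_0nKJ$ and $\mathcal B\triangleq B(0,Q^5R)$:

i) $2^J\ge Q^3$, and $F\le 2^JQ^{-3}\varepsilon$ on $\mathcal B$;

ii) $|f(x)-f(x')|\le Q^{-3}\varepsilon$ whenever $x,x'\in\mathcal B$ and $\|x-x'\|\le2r$.

Set $\ell\triangleq\lceil\ln(3R/r)\rceil$. Suitable $J$ and $r$ exist for every continuous $f$ of polynomial growth. If $f$ is locally Hölder with a polynomially growing constant, then $J$ and $\ell$ are logarithmic in $n$, $K$, $R$, $1/\varepsilon$ and that constant. Our algorithms receive $R,K,\eta,\varepsilon,J,r$ as input.

**Theorem 2.1 (Global Minimization).** *Under Assumptions 2.1–2.4, $J$ runs of Algorithm 2 find $x$ with $F(x)\le\varepsilon$ with probability at least $0.9$. The number of evaluations is at most*
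$$(Q\ell)^{CK}\exp\big(C\,n\eta\,K^2\ln K\big).$$

**Theorem 2.2 (Polynomial Time).** *Suppose Assumptions 2.1–2.4 hold and*
$$\eta\le\frac1{C_0\,nK\sqrt{\lceil\ln Q\rceil}}.$$
*Then $J$ runs of Algorithm 1 find $x$ with $F(x)\le\varepsilon$ with probability at least $0.9$. They use at most $Cn^7K^4J^5\ell\ln^2(Q\ell)$ evaluations. They also use polynomially many real arithmetic operations, exponentials, random samples and matrix diagonalizations.*

**Theorem 2.3 (Lower Bound).** *Let $n\ge2$, $\eta\in[0,1]$, $R=1$, $\varepsilon=1/2$, and let $K\ge5$ be odd. There is a family of functions satisfying Assumptions 2.1–2.4, with $J,\ell=O(\ln(nK))$, that has the following property. Every randomized algorithm that makes at most $N$ evaluations and finds an $\varepsilon$-minimizer of each member with probability at least $1/2$ has*
$$N\ge\tfrac12e^{n\eta/8}-1.$$

Thus, for fixed $K\ge5$ and precision parameters of this size, polynomially many evaluations suffice in the worst case if and only if $\eta=O(\ln n/n)$.

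A run of either algorithm solves a *halving task*. It receives $\Delta\ge\varepsilon$ and a number $a$ with $0\le a-f(x^\star)\le\Delta$, and must evaluate $f$ at a point where $F\le\Delta/2$. We start with $a=f(0)$ and $\Delta=2^J\varepsilon$. After each run we halve $\Delta$ and replace $a$ by the least value seen. The output is the best point evaluated. It therefore suffices that each run fails with probability at most $1/(10J)$.

## 3 Connections to Hamilton-Jacobi PDEs

Algorithm 1 maintains an ellipsoid $\{x+Az:\|z\|\le\rho\}$ containing $x^\star=x+Az^\star$. Here $\lambda\triangleq\lceil\ln Q\rceil$ and $\rho\triangleq1/(40\sqrt\lambda)$. The symbols $\xi,\xi',\xi_1,\xi_2$ denote independent standard Gaussian vectors. For the viscosities $\delta_j\triangleq2^j\Delta$, define
$$v_j(z)\triangleq\mathbb E\exp\Big(-\frac{f(x+A(z+\xi'))-a}{\delta_j}\Big).$$
By the Cole-Hopf formula, $a-\delta_j\ln v_j$ is the solution at time $1/\delta_j$ of
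$$u_t+\tfrac12\|Du\|^2=\tfrac{\delta_j}2\operatorname{tr}D^2u,\qquad u(z,0)=f(x+Az).$$

HJ-MAD uses only the gradient of such a solution at the current point. Symmetry provides more, namely $v_j(-z)\approx v_j(z+2z^\star)$ for every $z$. Linearizing gives
$$\tfrac12\big(v_j(-z)-v_j(z)\big)\approx\langle\nabla v_j(z),z^\star\rangle .$$
We fit this relation by least squares at the random point $Z\triangleq s\xi$, where $s$ is uniform on $[1,S]$ and $S\triangleq\sqrt{2K^2-1}$. The normal equations have coefficients
$$M\triangleq\sum_{j=0}^J\mathbb E\big[\nabla v_j(Z)\nabla v_j(Z)^{\top}\big],\qquad b\triangleq\frac12\sum_{j=0}^J\mathbb E\big[(v_j(-Z)-v_j(Z))\nabla v_j(Z)\big].\tag{1}$$

Three function values give unbiased estimates of both. Put $y_i=x+A(Z+\xi_i)$ for $i=1,2$ and $y_3=2x-y_2$. With $k_i\triangleq\sum_{j=0}^J\exp\big(-(f(y_1)+f(y_i)-2a)/\delta_j\big)$, differentiating the Gaussian density shows
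$$M=\tfrac12\mathbb E\big[k_2(\xi_1\xi_2^\top+\xi_2\xi_1^\top)\big],\qquad b=\tfrac12\mathbb E\big[(k_3-k_2)\xi_1\big].\tag{2}$$

**Algorithm 1 (Reflected Hamilton-Jacobi Descent).** Set $T=50n^2\ell$, $N=\lceil Q^4\lambda(n+\ln(QT))\rceil$, $x=0$ and $A=(2R/\rho)I$. Repeat the following $T$ times.

1. If $\rho\|A\|\le20\sqrt nR$, let $\hat M,\hat b$ be averages of $N$ independent samples of (2).
2. Otherwise, take a unit vector $u$ with $\|A^\top u\|=\|A\|$. Set $w=A^\top u/\|A\|$, $\hat M=ww^\top$ and $\hat b=-\langle u,x\rangle w/\|A\|$.
3. Set $\alpha=1/(16n\operatorname{tr}\hat M)$ and $G=I+\alpha\hat M$. Stop unless $\operatorname{tr}\hat M>0$ and $G\succ0$.
4. Update $x\leftarrow x+\alpha AG^{-1}\hat b$, and then $A\leftarrow(1+\frac1{64n^2})^{1/2}AG^{-1/2}$.

## 4 Kernel Evolution

For larger $\eta$, the asymmetry overwhelms the linearized relation. We then abandon the heat kernel and build a kernel from the candidates for $x^\star$.

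If $f$ appears symmetric about both $c$ and $c'$, then it appears invariant under translation by $2(c-c')$. Such translations let us widen the kernel at little cost in objective value. Once the kernel is wide, one batch of evaluations tests all candidates. We can then contract by the factor $K$ toward the best candidate, which lowers the objective. A contraction removes $n\ln K$ units of entropy, and this limits how much widening is needed afterwards.

Increasing $\eta$ if necessary, assume in this section and in Appendix A that $\eta\ge1/(nK^2)$. This only changes $C$ in Theorem 2.1. Define
$$m\triangleq2+2040\,n\eta K\ln K,\qquad\beta\triangleq\frac{\eta}{200KJ},\qquad\psi(x)\triangleq\min\Big\{\ln\frac{f(x)-a+2\Delta}{\Delta},\,J\Big\}\in[0,J].$$

The state consists of a finite set $\mathcal C$ of candidates, a point $z$, and the laws of independent random vectors $W_1,\dots,W_{2K}$. Half of these vectors are *active* and half are *frozen*. Write $X\triangleq z+\sum_iW_i$. For a pair $\pi=(c,c')$, write $h_\pi\triangleq2(c-c')$. All estimates below are computed as in Lemma A.2.

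**Algorithm 2 (Adaptive Kernel Descent).** Let $\mathcal C\subset B(0,R)$ be an $r$-net of that ball with $|\mathcal C|\le e^{n\ell}$. Set $z=0$, and let each $W_i$ be uniform on $B(0,4nR)$. Repeat the following for $100J$ rounds.

1. Apply Spread to each active $W_i$ in turn.
2. Evaluate $f$ at $J+5$ independent samples of $X$.
3. Choose $c\in\mathcal C$ minimizing the estimate of $\mathbb E\,\psi(c+(X-c)/K)$.
4. Set $z\leftarrow c+(z-c)/K$ and $W_i\leftarrow W_i/K$ for all $i$. Exchange the active and frozen groups.

**Spread$(W)$.** Set $\mathcal A=\mathcal C\times\mathcal C$. While $\mathcal A\neq\emptyset$, do the following.

1. With $w$ the density of $W$, set
$$q=w+\frac1{|\mathcal A|}\sum_{\pi\in\mathcal A}w(\cdot-h_\pi),\qquad B_\pi=\{y:w(y)>e^mq(y+h_\pi)\},\qquad p_\pi=\mathbb P(W\in B_\pi).$$
2. For all $\pi=(c,c')\in\mathcal A$ with $p_\pi>\beta$, estimate
$$I_0=\mathbb E[\psi(X)\mathbf 1_{W\in B_\pi}],\quad I_1=\mathbb E[\psi(2c'-X)\mathbf 1_{W\in B_\pi}],\quad I_2=\mathbb E[\psi(X+h_\pi)\mathbf 1_{W\in B_\pi}].$$
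Delete $c'$ from $\mathcal C$ if $\hat I_1>\hat I_0+2\eta p_\pi$. Delete $c$ if $\hat I_2>\hat I_1+2\eta p_\pi$.
3. Let $\mathcal A'$ contain the $\pi\in\mathcal A$ with $p_\pi>\beta$ whose two entries remain in $\mathcal C$.
4. If $|\mathcal A'|<|\mathcal A|/2$, set $\mathcal A\leftarrow\mathcal A'$. Otherwise make a *move*: replace the law of $W$ by that of $W+h_\pi\mathbf 1\{\pi\in\mathcal A',\,W\in B_\pi\}$, with $\pi$ independent and uniform on $\mathcal A$, and restart Spread.

A run is aborted if $\mathcal C$ becomes empty or some $W_i$ has been moved $Q^4$ times.

**Limitations.** Theorem 2.1 bounds evaluations only, since Algorithm 2 performs exponentially many other operations. Algorithm 1 is polynomial but of high degree, and we report no experiments. Both methods evaluate $f$ well outside $B(0,R)$. The lower bound matches the dependence on $n\eta$ but does not address the dependence on $K$.

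## 5 Related Works

**Hamilton-Jacobi Methods.** Zhang et al. [2] extend the theorem of [1] to inexact proximals with summable errors. Naldi et al. [3] analyze the iteration at fixed viscosity. Yi et al. [4] prove global convergence of an annealed variant under local strong convexity and a tail condition on the Gibbs measure. The functions in Theorem 2.3 satisfy the assumptions on $f$ in [1], so those assumptions alone cannot give a polynomial evaluation count.

**Tractable Nonconvex Classes.** Belloni et al. [5] minimize, in polynomial time, functions within $\varepsilon/n$ of a convex function. Lower bounds for larger errors appear in [6, 7], and Theorem 2.3 uses their device of hiding a random direction. Lee and Valiant [8] minimize star-convex functions in polynomial time. These classes exclude deep spurious minima, which ours permits at every scale. Conversely, they contain asymmetric functions for which our bounds are weak. Linear convergence for functions between two parabolas is studied in [9, 10]. Our hard functions lie between parabolas with ratio 10.

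**Techniques.** Algorithm 1 is an ellipsoid method [11]. It shares with [8] the use of Gaussian samples outside the ellipsoid, and our sum over viscosities plays the role of their blurred logarithm. The least-squares step is the registration idea of Lucas and Kanade [12], applied to a function and its mirror image. Algorithm 2 draws on the link between entropy increments and approximate invariance of random walks [13], and on truncated importance sampling as in [14].

## 6 Conclusion

For continuous objectives with a fixed growth factor $K\ge5$, the worst-case evaluation cost of global minimization is $\exp(\Theta(n\eta))$, up to factors polynomial in the dimension and the precision parameters. Oscillations that respect the growth condition and are even about the minimizer add no exponential cost. When $\eta$ is slightly below $1/(nK)$, Cole-Hopf sampling gives polynomial time. It remains open whether the bound of Theorem 2.1 can be achieved in running time for all $\eta$.

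## References

[1] H. Heaton, S. Wu Fung, S. Osher. Global solutions to nonconvex problems by evolution of Hamilton-Jacobi PDEs. arXiv:2202.11014, 2022.

[2] M. Zhang, F. Han, Y. T. Chow, S. Osher, H. Schaeffer. Inexact proximal point algorithms for zeroth-order global optimization. arXiv:2412.11485, 2024.

[3] E. Naldi, H. Labarrière, C. Molinari, S. Villa. Convergence of zeroth-order proximal point algorithms in the high-temperature regime. arXiv:2605.11929, 2026.

[4] Z. Yi, C. Pan, G. Shi, G. Qu. Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing. arXiv:2605.16520, 2026.

[5] A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. COLT, 2015.

[6] Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. NeurIPS, 2015.

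[7] A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS, 2016.

[8] J. C. H. Lee, P. Valiant. Optimizing star-convex functions. FOCS, 2016.

[9] X. Luo, X. Xu, D. Dong. Derivative-free global minimization for a class of multiple minima problems. arXiv:2006.08181, 2020.

[10] A. Bazarova, A. Beznosikov, A. Gasnikov. Linearly convergent gradient-free methods for minimization of parabolic approximation. arXiv:2009.04906, 2020.

[11] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[12] B. Lucas, T. Kanade. An iterative image registration technique with an application to stereo vision. IJCAI, 1981.

[13] V. Kaimanovich, A. Vershik. Random walks on discrete groups: Boundary and entropy. *Ann. Probab.* 11, 1983.

[14] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 2018.

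[15] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[16] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[17] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

## Appendix A: Proof of Theorem 2.1

Fix an initial candidate $c^\star$ with $\|c^\star-x^\star\|\le r$. Throughout a run, $\|z\|\le R$ and $\|W_i\|\le4R(n+Q^4)$. Hence $\|X\|\le Q^5R/4$. The first lemma transfers the assumptions to $c^\star$ and $\psi$.

**Lemma A.1.** *If $\|x\|\le Q^5R/2$, then*
$$\psi(2c^\star-x)\le\psi(x)+\eta,\tag{3}$$
$$\psi\big(c^\star+(x-c^\star)/K\big)\le\psi(x)+\tfrac1{100}-\tfrac1{10}\mathbf 1\{F(x)>\Delta/2\}.\tag{4}$$

*Proof.* All points involved lie in $\mathcal B$. There the truncation in $\psi$ is inactive, so $\psi=\ln((F+d)/\Delta)$ for a constant $d\in[\Delta,2\Delta]$. Replacing $c^\star$ by $x^\star$ moves each argument by at most $2r$. This changes $F$ by at most $Q^{-3}\varepsilon\le\min\{\eta,\frac1{100}\}\,d$.

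Assumption 2.3 now gives $F(2c^\star-x)+d\le(1+\eta)(F(x)+d)$, which proves (3). Assumption 2.2 gives
$$F(c^\star+(x-c^\star)/K)+d\le1.01\,(F(x)/2+d).$$
If $F(x)>\Delta/2\ge d/4$, then $F(x)/2+d\le0.9\,(F(x)+d)$. This proves (4). ∎

Set $\Gamma\triangleq8n\ell e^m$. We say that a random vector $V$ with density $w$ is *covered* for a set $\mathcal H$ if one probability density $q$ satisfies
$$\mathbb P\big(w(V)>\Gamma q(V+h)\big)\le\beta\quad\text{for all }h\in\mathcal H.$$
In that case $V/K$ is covered for $\mathcal H/K$. The next lemma shows that covering lets many shifts share their evaluations.

**Lemma A.2.** *Let $V_1,\dots,V_k,Y$ be independent with known laws, where $k\le K$ and each $V_i$ is covered for $\mathcal H$. Let $\Psi\in[0,J]$ be a function computable with one evaluation of $f$. Consider at most $3e^{2n\ell}$ pairs $(h,g)$, where $h\in\mathcal H$ and $g$ is a known function with $0\le g\le1$ and $\mathbb Eg(Y)\ge\beta$. With $(Q\ell)^{CK}e^{2Km}$ evaluations, all the numbers*
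$$\mathbb E\big[g(Y)\,\Psi(V_1+\dots+V_k+kh,\,Y)\big]$$
*can be estimated within $\eta\,\mathbb Eg(Y)/100$, except with probability $1/(Q^7\ell)$.*

*Proof.* Let $w_i$ be the density of $V_i$ and $q_i$ its covering density. Sample $U_i\sim q_i$ and $Y$ independently, and evaluate $\Psi(\sum_iU_i,Y)$. For the pair $(h,g)$, multiply this value by
$$g(Y)\prod_{i=1}^k\frac{w_i(U_i-h)}{q_i(U_i)}\,\mathbf 1\{w_i(U_i-h)\le\Gamma q_i(U_i)\}.$$
The mean of the product is the desired expectation, restricted to the event that $w_i(V_i)\le\Gamma q_i(V_i+h)$ for all $i$. The complement of that event is independent of $Y$ and has probability at most $K\beta$. So the bias is at most $K\beta J\,\mathbb Eg(Y)=\eta\,\mathbb Eg(Y)/200$.

The product lies in $[0,J\Gamma^K]$. By Hoeffding's inequality and a union bound, averaging
$$CJ^2\Gamma^{2K}(\eta\beta)^{-2}\big(n\ell+\ln(Q\ell)\big)\le(Q\ell)^{CK}e^{2Km}$$
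samples makes every sampling error at most $\eta\beta/200$, with the stated probability. ∎

Let $H$ denote differential entropy. Every density produced by Algorithm 2 is bounded and compactly supported, so its entropy is finite. The *mass* of a move is $p\triangleq|\mathcal A|^{-1}\sum_{\pi\in\mathcal A'}p_\pi$. By construction, $p\ge\beta/2$.

**Lemma A.3.** *A move of mass $p$ increases $H(W)$ by at least $(m-1)p$.*

*Proof.* Let $W'$ be the new vector and $E$ the event $\{\pi\in\mathcal A',W\in B_\pi\}$, so $\mathbb P(E)=p$. The density of $W'$ is $w'=w_0+w_1$, where $w_0$ comes from $E^c$ and $w_1$ from $E$. We have $w_0\le w$, $w_1\le q-w$ and $\int w_1=p$. Moreover,
$$H(W')-H(W)=\mathbb E\ln\frac{w(W)}{w'(W')}.$$
On $E$ we have $w'(W')\le q(W+h_\pi)<e^{-m}w(W)$, which contributes at least $mp$. On $E^c$ we have $W'=W$ and $\ln(w/w')\ge-w_1/w$. This contributes at least $-\int_{w>0}w_0w_1/w\ge-p$. ∎

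**Proof of Theorem 2.1.** We justify the estimates (Step 1), bound the cost of a move (Step 2), and bound the total mass of all moves (Step 3). We then show that the halving task is solved (Step 4).

**Step 1.** Let $\mathcal H=\{h_\pi:\pi\in\mathcal C\times\mathcal C\}$, a set that only shrinks. Between restarts of Spread, each pass of the loop more than halves $\mathcal A$. So there are at most $4n\ell$ passes.

Suppose Spread terminates. Since its last restart, each surviving pair $\pi$ has left $\mathcal A$ in a pass with $p_\pi\le\beta$. The functions $q$ from these passes each have integral 2. Their normalized sum therefore shows that $W$ is covered for $\mathcal H$.

Consequently, the active vectors are covered for $\mathcal H$ after line 1 of Algorithm 2. They are then covered for $\mathcal H/K$ throughout the next round, in which they are frozen. The initial frozen vectors are also covered for $\mathcal H/K$: take the uniform density on $B(0,4nR+4R)$ and use $(1+1/n)^n\le\Gamma$.

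Fix any current candidate $c_0$. The points in Spread have the forms
$$X+h\quad\text{and}\quad 2c'-X=2c_0-\big(X+2(c_0-c')\big),\qquad h\in\mathcal H.$$
So two calls of Lemma A.2, with the $K$ frozen vectors as the $V_i$ and shifts in $\mathcal H/K$, estimate all $I_0,I_1,I_2$ in a pass. For line 3, write
$$c+\frac{X-c}K=\frac1K\Big(X+(K-1)c_0+\frac{K-1}2\cdot2(c-c_0)\Big).$$
Here one call suffices, with $(K-1)/2$ active vectors as the $V_i$ and $g=1$.

Spread is started or restarted at most $2KQ^4+100JK\le Q^5$ times. Hence a run makes at most $Q^6\ell$ calls, which gives the stated evaluation count. All calls succeed except with probability $1/Q$, and we assume this below.

**Step 2.** If $c'=c^\star$, then (3) gives $I_1\le I_0+\eta p_\pi$. If $c=c^\star$, then $X+h_\pi=2c-(2c'-X)$ gives $I_2\le I_1+\eta p_\pi$. Each estimate has error at most $\eta p_\pi/100$, so $c^\star$ is never deleted.

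Every $\pi\in\mathcal A'$ passed both tests, so $I_2-I_0\le5\eta p_\pi$. Averaging over $\pi$ shows that a move of mass $p$ raises $\mathbb E\psi(X)$ by at most $5\eta p$.

**Step 3.** Fix $i$, and let $P$ be the total mass of the moves made on $W_i$ so far. Let $H_0$ be its initial entropy. Each round subtracts $n\ln K$ from the entropy. The support bound gives
$$H(W_i)\le H_0+n\ln(1+Q^4)\le H_0+2nJ.$$
Lemma A.3 therefore yields
$$(m-1)P\le100\,nJ\ln K+2nJ\le102\,nJ\ln K.$$
The number of moves on $W_i$ is at most $2P/\beta<Q^4$, so the run is not aborted. By Step 2, all moves together raise $\mathbb E\psi(X)$ by at most
$$5\eta\cdot2K\cdot\frac{102\,nJ\ln K}{m-1}\le\frac J2.$$

**Step 4.** Suppose that $\mathbb P(F(X)\le\Delta/2)<1/2$ at line 2 of every round. By (4), contracting toward $c^\star$ lowers $\mathbb E\psi(X)$ by at least $0.04$. The estimates in line 3 have error at most $0.01$, so the chosen contraction lowers it by at least $0.02$. After $100J$ rounds,
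$$\mathbb E\psi(X)\le J+J/2-2J<0,$$
which is impossible.

Thus $\mathbb P(F(X)\le\Delta/2)\ge1/2$ in some round. In the first such round, line 2 solves the halving task except with probability $2^{-J-5}$. Finally, $1/Q+2^{-J-5}\le1/(10J)$. ∎

## Appendix B: Proof of Theorem 2.2

Put $\tau\triangleq Q^{-3}$, and let $\|\cdot\|_Z$ be the $L^2$ norm under the law of $Z$. The constants $C$ in the lemmas below do not depend on $C_0$. The first lemma shows that linearization has a small *relative* error. It uses standard facts about Hermite expansions [15].

**Lemma B.1.** *Let $V(z)=\mathbb E\varphi(z+\xi')$ with $|\varphi|\le1$, and let $\|h\|\le2\rho$. With $D=\langle h,\nabla\rangle$,*
$$\|V(\cdot+h)-V-DV\|_Z\le\tfrac14\|DV\|_Z+\tau.$$

*Proof.* Since $s\ge1$, the law of $Z$ is a mixture of translates of $\gamma=\mathcal N(0,I)$. By Minkowski's inequality, it suffices to prove the claim in $L^2(\gamma)$.

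Apply Mehler's formula to $\varphi(\sqrt2\,\cdot)$. It gives $V=\sum_{d\ge0}P_d$, where $P_d$ is a combination of Hermite polynomials of degree $d$ and $\|P_d\|\le2^{-d/2}$. The polynomials $DP_d$ are orthogonal and sum to $DV$. On polynomials of degree at most $d$, the operator $D$ has norm at most $\|h\|\sqrt d$.

Let $k=25\lambda$, so $\|h\|\sqrt k\le1/4$. Taylor's formula for $P=\sum_{d\le k}P_d$ gives
$$\|P(\cdot+h)-P-DP\|\le\sum_{i\ge2}\frac{4^{1-i}}{i!}\|DP\|\le\tfrac14\|DV\|.$$
For $d>k$, the corresponding remainder of $P_d$ has norm at most
$$e^{\|h\|\sqrt d}2^{-d/2}\le e^{d/100}2^{-d/2}\le(3/4)^d.$$
These bounds sum to $3(3/4)^k\le\tau$. ∎

Consider an iteration whose ellipsoid contains $B(x^\star,r)$. Let $\mathcal Z\triangleq A^{-1}(B(x^\star,r)-x)$, so $z^\star\in\mathcal Z\subset B(0,\rho)$. Define
$$V_j(z)\triangleq\mathbb E\,e^{-F(x+A(z+\xi'))/\delta_j},\qquad g_j\triangleq\|\nabla V_j\|_Z,\qquad D_j\triangleq\|V_{j+1}-V_j\|_Z.$$
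Then $v_j=\kappa_jV_j$ for a constant $\kappa_j\in[1,e]$. Hence $\sigma\triangleq\operatorname{tr}M\ge\sum_{j\le J}g_j^2$. Growth enters only through the next lemma.

**Lemma B.2.** *For every $j$, we have $D_j\le5\sqrt nK(g_j+g_{j+1})$.*

*Proof.* For fixed $s\in[1,S]$, let $\mu_j(s)=\mathbb EV_j(z^\star+s\xi)$. Put $u=z^\star/s$ and $L=\exp(\langle u,\xi\rangle-\|u\|^2/2)$. Then $\mu_j(s)=\mathbb E[L\,V_j(s\xi)]$ and $\operatorname{Var}L\le1$. Cauchy-Schwarz and the Gaussian Poincaré inequality [15] give
$$\mathbb E\big(V_j(s\xi)-\mu_j(s)\big)^2\le2\operatorname{Var}V_j(s\xi)\le4K^2\,\mathbb E\|\nabla V_j(s\xi)\|^2.$$
Also $\mu_j'(s)=\mathbb E[L\langle\xi-u,\nabla V_j(s\xi)\rangle]$, and
$$\mathbb E\big[L^2\|\xi-u\|^2\big]=e^{\|u\|^2}(n+\|u\|^2)\le4n.$$
Thus $\int_1^S|\mu_j'|\le2\sqrt n(S-1)g_j\le3\sqrt nKg_j$. Averaging the first estimate over $s$ and combining the two yields
$$\|V_j-\mu_j(s_0)\|_Z\le5\sqrt nKg_j\quad\text{for each fixed }s_0\in[1,S].\tag{5}$$

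Since $1+S^2=2K^2$, Assumption 2.2 implies
$$\mu_{j+1}(S)=\mathbb E\,e^{-F(x^\star+\sqrt2KA\xi)/(2\delta_j)}\le\mathbb E\,e^{-F(x^\star+\sqrt2A\xi)/\delta_j}=\mu_j(1).$$
Therefore
$$0\le V_{j+1}-V_j\le(V_{j+1}-\mu_{j+1}(S))+(\mu_j(1)-V_j),$$
and (5) completes the proof. ∎

Call a pair $(M,b)$ a *cut* if $M\succeq0$, $\sigma=\operatorname{tr}M>0$, $\|b\|\le\frac32\rho\sigma$, and
$$z^\top Mz-2\langle b,z\rangle\le\frac{\rho^2\sigma}{100n}\quad\text{for all }z\in\mathcal Z.\tag{6}$$

**Lemma B.3.** *Suppose $\rho\|A\|\le20\sqrt nR$ and $\mathbb P(F(y_1)\le\Delta/2)<1/2$. Then the pair (1) is a cut, and $\sigma\ge1/(CnK^2J)$.*

*Proof.* We bound $\sigma$ from below (Step 1), control the error in the linearized relation (Step 2), and verify the cut conditions (Step 3).

**Step 1.** We have $\|x\|\le21\sqrt nR$ and $\mathbb E\|A(Z+\xi')\|^2\le Q^3R^2$. By Markov's inequality, the points $x+A(Z+\xi'+2z)$ with $\|z\|\le\rho$ all lie in $\mathcal B$, except with probability $\tau^2$. Assumption 2.4 then gives, for $z\in\mathcal Z$,
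$$D_J\le\|1-V_J\|_Z\le2\tau,\qquad\|V_j(\cdot+2z)-V_j(\cdot+2z^\star)\|_Z\le2\tau.\tag{7}$$
By hypothesis, $\mathbb EV_0(Z)\le\frac12(1+e^{-1/2})<0.81$. With Lemma B.2,
$$0.18\le\mathbb E[V_J(Z)-V_0(Z)]\le\sum_{j<J}D_j\le10\sqrt nK\sqrt{(J+1)\sigma}.$$
This is the lower bound on $\sigma$.

**Step 2.** Suppose $t/(1+\eta)\le t'\le(1+\eta)t$. Since $\eta\le1/3$,
$$|e^{-t}-e^{-t'}|\le\eta te^{-3t/4}\le2\eta(e^{-t/2}-e^{-t}).$$
The points $x-A(Z+\xi')$ and $x+A(Z+\xi'+2z^\star)$ are reflections of each other through $x^\star$. Assumption 2.3 and the symmetry of $Z$ and $\xi'$ therefore give
$$\|V_j(-\,\cdot)-V_j(\cdot+2z^\star)\|_Z\le2\eta D_j.$$

Let $d_j=\frac12(v_j(-\,\cdot)-v_j)$ and fix $z\in\mathcal Z$. Combining the last bound with (7) and Lemma B.1 yields
$$\|d_j-\langle z,\nabla v_j\rangle\|_Z\le\tfrac14\|\langle z,\nabla v_j\rangle\|_Z+C(\eta D_j+\tau).$$
Take the Euclidean norm over $j=0,\dots,J$ and apply Lemma B.2 again. With $\chi^2\triangleq z^\top Mz$, this gives
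$$\Big(\sum_j\|d_j-\langle z,\nabla v_j\rangle\|_Z^2\Big)^{1/2}\le\frac\chi4+\nu,\qquad\nu\triangleq C\big(\eta\sqrt nK\sqrt\sigma+\tau\sqrt J\big).\tag{8}$$
By Step 1, $\nu\le C(\eta nK+\tau nKJ)\sqrt{\sigma/n}$. The hypothesis of Theorem 2.2 says $\eta nK\le40\rho/C_0$. Also $\tau nKJ\le Q^{-2}$. For large $C_0$, we conclude $2\nu^2\le\rho^2\sigma/(100n)$.

**Step 3.** By (1), (8) and Cauchy-Schwarz,
$$\langle b,z\rangle\ge\chi^2-\chi(\chi/4+\nu)\ge\tfrac12\chi^2-\nu^2,$$
which proves (6). Since $\chi\le\rho\sqrt\sigma$, (8) also gives
$$\|b\|\le\Big(\sum_j\|d_j\|_Z^2\Big)^{1/2}\sqrt\sigma\le(\tfrac54\chi+\nu)\sqrt\sigma\le\tfrac32\rho\sigma.\qquad∎$$

**Lemma B.4.** *Let $(M,b)$ be a cut. Suppose $\hat M$ is symmetric, $\|\hat M-M\|\le\sigma/(100n)$ and $\|\hat b-b\|\le\rho\sigma/(100n)$. Then Algorithm 1 does not stop in line 3. The new ellipsoid contains $B(x^\star,r)$, and its volume is at most $e^{-1/(50n)}$ times the old volume.*

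*Proof.* We have $\operatorname{tr}\hat M\ge0.99\sigma$, so $\alpha\sigma\le1/(15.84n)$. The Frobenius norm of $\alpha\hat M$ is at most $1.01\alpha\sigma\le1/(15n)$. In particular, $G\succeq\frac{14}{15}I$.

Let $\hat z=\alpha G^{-1}\hat b$. For $z\in\mathcal Z$,
$$\begin{aligned}(z-\hat z)^\top G(z-\hat z)&=\|z\|^2+\alpha\big(z^\top\hat Mz-2\langle\hat b,z\rangle\big)+\alpha^2\hat b^\top G^{-1}\hat b\\&\le\rho^2\Big(1+\frac{\alpha\sigma}{25n}+\frac{15}{14}(1.51\,\alpha\sigma)^2\Big)\le\rho^2\Big(1+\frac1{64n^2}\Big).\end{aligned}$$
This is the containment. Next, $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, so $\ln\det G\ge\frac1{16n}-\frac1{225n^2}$. The logarithm of the volume therefore changes by at most
$$\frac1{2n}\Big(\frac1{64}-\frac1{16}+\frac1{225}\Big)\le-\frac1{50n}.\qquad∎$$

**Proof of Theorem 2.2.** Call an iteration *favorable* if it uses line 1 and $\mathbb P(F(y_1)\le\Delta/2)\ge1/2$. The first favorable iteration solves the halving task except with probability $2^{-N}$. We show that one occurs. The initial ellipsoid $B(0,2R)$ contains $B(x^\star,r)$.

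**Step 1.** Suppose line 2 is used. Set $t=-\langle u,x\rangle/\|A\|$. For $z\in\mathcal Z$,
$$|\langle w,z\rangle-t|=\frac{|\langle u,x+Az\rangle|}{\|A\|}\le\frac{2R}{\|A\|}\le\frac{\rho}{10\sqrt n}.$$
Hence $|t|\le1.1\rho$, and $(\hat M,\hat b)=(ww^\top,tw)$ is itself a cut.

**Step 2.** Suppose line 1 is used in an iteration that is not favorable. By Lemma B.3, $(M,b)$ is a cut and $\rho\sigma/n\ge1/(Cn^2K^2J\sqrt\lambda)$.

Since $0\le k_i\le e^2(J+1)$, each sample in (2), tested against a fixed unit vector, has subexponential norm at most $CJ$. Apply Bernstein's inequality on a $1/4$-net of the unit sphere [16]. The accuracy required by Lemma B.4 fails with probability at most
$$4\cdot9^n\exp\Big(-\frac{N}{Cn^4K^4J^4\lambda}\Big)\le\frac1{20JT}.$$

**Step 3.** Except with probability $1/(20J)$, Lemma B.4 thus applies to every iteration before the first favorable one. If none were favorable, the final ellipsoid would contain $B(x^\star,r)$ and have volume at most
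$$e^{-n\ell}\operatorname{vol}B(0,2R)<\operatorname{vol}B(0,r).$$
This is impossible. So a run fails with probability at most $1/(20J)+2^{-N}\le1/(10J)$. The $J$ runs use at most $3NTJ+1$ evaluations, which gives the stated bound. ∎

## Appendix C: Proof of Theorem 2.3

We construct the family (Step 1), check the assumptions (Step 2), and show that its members are hard to distinguish from $f_0(x)\triangleq1+\|x\|^2$ (Step 3).

**Step 1.** Fix a unit vector $\theta$. For $x\in\mathbb R^n$, write $s=\langle x,\theta\rangle-1$ and $w=\|x-\langle x,\theta\rangle\theta\|$, so that $\|x-\theta\|^2=w^2+s^2$. Define
$$q(s)\triangleq\min\{5s^2,\ 1+(1-|s|)^2\},\qquad f_\theta(x)\triangleq\min\{f_0(x),\ (1+\eta)w^2+q(s)\}.$$
We have $f_0=w^2+q(s)+d(s)$, where
$$d(s)=\begin{cases}0,&s\le-\frac12,\\(2s+1)(2-2s),&|s|\le\frac12,\\4s,&s\ge\frac12.\end{cases}$$
In particular,
$$0\le d(s)\le6\max\{s+\tfrac12,0\}.\tag{9}$$

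**Step 2.** The function $g=w^2+q(s)$ is even about $\theta$, and $g\le f_\theta\le(1+\eta)g$. So $x^\star=\theta$, $\min f_\theta=0$, and Assumption 2.3 holds. Since $s^2/2\le q(s)\le5s^2$,
$$\tfrac12\|x-\theta\|^2\le f_\theta(x)\le5\|x-\theta\|^2.$$
This gives Assumption 2.2 for every $K\ge5$. The local Lipschitz constant of $f_\theta$ is $O(1+\|x\|)$, so Assumption 2.4 holds with $J,\ell=O(\ln(nK))$.

On $\{f_\theta<1\}$, the function is a positive definite quadratic. It therefore also satisfies the assumptions on $f$ in [1].

**Step 3.** Let $t=\sqrt{\eta/3}$. If $\langle x,\theta\rangle\le tw$, then (9) and $(tw-1)^2\ge0$ give $d(s)\le3t^2w^2=\eta w^2$. In that case $f_\theta(x)=f_0(x)$. Hence $f_\theta(x)\ne f_0(x)$ requires
$$\langle x,\theta\rangle>\frac{t}{\sqrt{1+t^2}}\|x\|\ge\frac{\sqrt\eta}2\|x\|.$$
Let $\theta$ be uniform on the sphere. For a unit vector $u$ and $0\le\zeta\le1/2$, we have $\mathbb P(\langle u,\theta\rangle\ge\zeta)\le e^{-n\zeta^2/2}$ [17, Lemma 2.2]. So, for each fixed $x$,
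$$\mathbb P\big(f_\theta(x)\ne f_0(x)\big)\le e^{-n\eta/8}.$$

Fix the algorithm's randomness and run it on $f_0$. This determines at most $N$ queries and one output, all independent of $\theta$. Except with probability $(N+1)e^{-n\eta/8}$, the functions $f_\theta$ and $f_0$ agree at all these points. The run on $f_\theta$ is then identical, and its output has value at least $1>\varepsilon$. Success probability $1/2$ therefore requires $(N+1)e^{-n\eta/8}\ge1/2$. ∎
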